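# A Short Convergence Proof, and a Necessary Correction, for a Relaxed Inertial Tseng Method for Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alakoya and Mewomo (*Mathematics* **2023**, *11*, 386) state that their relaxed inertial Tseng method converges strongly to the minimum-norm solution of a split variational inequality problem with multiple output sets. Their cost operators are pseudomonotone and uniformly continuous, and satisfy a condition on weakly convergent feasible sequences. We show that the statement is false, even for a monotone Hölder continuous operator on the real line. We then give one short, self-contained proof of two corrected statements for this class of operators, assuming that a solution exists. The original method converges whenever its step sizes stay away from zero, as they do for Lipschitz operators. With two safeguards, which need no linesearch and no additional operator evaluation, it converges for the whole class under the original parameter conditions.

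**Keywords:** split variational inequality; pseudomonotone operator; uniform continuity; Tseng's method; minimum-norm solution

**MSC:** 65K15; 47J25; 90C33

## 1. Introduction

For an operator $A$ on a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$, the variational inequality problem asks for a point of

$$VI(C,A)=\{y\in C:\ \langle Ay,x-y\rangle\ge0\ \text{ for all }x\in C\}.$$

Suppose that such a problem, with data $C_i,A_i$, is given in each of the Hilbert spaces $H_0=H,H_1,\dots,H_N$. Let $T_i:H\to H_i$ be bounded linear operators, with $T_0=I$. The *split variational inequality problem with multiple output sets* asks for a point of

$$\Omega=\bigcap_{i=0}^N T_i^{-1}\,VI(C_i,A_i).\tag{1}$$

Split variational inequalities originate with Censor, Gibali and Reich [1]. For a single inequality, a standard tool is Tseng's method [2]. Boţ, Csetnek and Vuong [3] analyzed it for Lipschitz pseudomonotone operators that are sequentially weakly continuous, and Duvocelle et al. [4] gave a strongly convergent version for that class. Wang, Liu and Yang [5] study the self-adaptive method for uniformly continuous operators, without the anchoring term that forces strong convergence. Sun, Zhang and Zhao [6] use restarts to handle continuous monotone operators in $\mathbb R^n$ with an anchored method.

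Alakoya and Mewomo [7] proposed Algorithm 1 below for problem (1). Their main theorem [7, Theorem 1] asserts strong convergence to $P_\Omega0$, the minimum-norm point of $\Omega$, without Lipschitz continuity. **That theorem is false as stated, so it cannot be proved at full strength.** The faulty step is [7, Lemma 5], which claims a positive lower bound for the step sizes. Under Assumptions A and B of Section 3, we prove the following.

- Algorithm 1 converges strongly to $P_\Omega0$ whenever the claimed lower bound does hold. This includes the Lipschitz case.
- A safeguarded version, Algorithm 2, converges strongly to $P_\Omega0$ with neither a Lipschitz condition nor a lower bound on the step sizes.
- Algorithm 1 itself can fail to converge to a solution.

Assumptions A and B cover the hypotheses of [7], provided that its condition (12) is read as it is used there (see Remark 1).

The proof is shorter than that of [7] for three reasons. First, the inertial term is absorbed into a vanishing anchor. Second, one inner product estimate handles both the Tseng step and the splitting step, and it controls the projection residual directly. Third, this residual is kept inside the scalar recursion. As a result, we need neither the Saejung–Yotkaew lemma used in [7] nor the two-case analysis used in [4], and we never show that $x_{n+1}-x_n\to0$. Only basic facts about projections and weak convergence are used without proof.

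Several ingredients are known. We recall the device of keeping the residual in the recursion from work on split feasibility and split fixed point problems, such as [8,9]. Lemma 4 shortens the perturbation argument of Vuong [10] (see also [3,4]), with one fixed ball replacing the auxiliary sequences and nested indices. The test in Algorithm 2 is the acceptance criterion of Tseng's linesearch [2], and Lemma 5(ii) adapts the usual analysis of a rejected trial step. Tying the step size to the anchoring weight is familiar from iterative Tikhonov regularization.

Section 2 contains four elementary lemmas. Section 3 states the assumptions and algorithms, and Section 4 proves convergence. Section 5 records two applications, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The projection $y=P_Cz$ is characterized by $y\in C$ and $\langle z-y,y-x\rangle\ge0$ for all $x\in C$.

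**Definition 1.** *An operator $A:H\to H$ is pseudomonotone if, for all $x,y\in H$, the inequality $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.*

The first three lemmas are classical. Lemma 1 is a form of Xu's lemma [11], and Lemma 3 is Minty's lemma in its pseudomonotone form [12].

**Lemma 1.** *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If real sequences satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$ for large $n$, then $\limsup s_n\le\limsup\beta_n$.*

**Proof.** If $\beta>\limsup\beta_n$ and $m$ is large, induction gives $s_{n+1}-\beta\le(s_m-\beta)\prod_{k=m}^n(1-\alpha_k)$. The product tends to $0$. □

**Lemma 2.** *If $A:H\to H$ is uniformly continuous and $\varepsilon>0$, there is $K$ such that $\|Ax-Ay\|\le K\|x-y\|+\varepsilon$ for all $x,y$.*

**Proof.** Choose $\delta>0$ such that $A$ changes by at most $\varepsilon$ over distances at most $\delta$. Divide the segment $[x,y]$ into at most $\|x-y\|/\delta+1$ pieces of length at most $\delta$. □

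**Lemma 3.** *If $A:H\to H$ is continuous and pseudomonotone, then*

$$VI(C,A)=\{y\in C:\ \langle Ax,x-y\rangle\ge0\ \text{ for all }x\in C\}.$$

*In particular, $VI(C,A)$ is closed and convex.*

**Proof.** Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $x$ by $y+t(x-y)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 4.** *Let $A:H\to H$ be continuous and pseudomonotone, and assume that*

$$y_k\in C,\quad y_k\rightharpoonup y,\quad \|Ay_k\|\to0\quad\Longrightarrow\quad y\in VI(C,A).\tag{W}$$

*If $y_k\in C$, $y_k\rightharpoonup y$ and $\limsup_k\langle Ay_k,y_k-x\rangle\le0$ for every $x\in C$, then $y\in VI(C,A)$.*

**Proof.** Since $C$ is weakly closed, $y\in C$. Suppose that $y\notin VI(C,A)$. Lemma 3 gives $x\in C$ with $\lim_k\langle Ax,y_k-x\rangle=\langle Ax,y-x\rangle>0$. Since $\{y_k\}$ is bounded and $A$ is continuous at $x$, there are $s>0$ and $k_0$ such that

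$$\langle A(x+h),y_k-x-h\rangle\ge0\qquad(\|h\|\le s,\ k\ge k_0).$$

Pseudomonotonicity gives $\langle Ay_k,h\rangle\le\langle Ay_k,y_k-x\rangle$. Taking the supremum over $h$, we get

$$s\|Ay_k\|\le\langle Ay_k,y_k-x\rangle\qquad(k\ge k_0).$$

Hence $\|Ay_k\|\to0$, and (W) gives a contradiction. □

## 3. Main Results

The index $i$ always ranges over $0,\dots,N$.

**Assumption A.** Each $A_i:H_i\to H_i$ is uniformly continuous and pseudomonotone, each pair $(C_i,A_i)$ satisfies (W), and $\Omega\ne\emptyset$.

**Assumption B.**

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\epsilon_n=o(\alpha_n)$, $\xi_n\in[a,b]\subset(0,1)$ and $\theta>0$.
- (B2) $0<c_i<c_i'<1$, $0<\phi_i<1$, $c_{n,i}\to0$, $\phi_{n,i}\to0$, $c_i+c_{n,i}>0$ and $\lambda_{1,i}>0$.
- (B3) $\rho_{n,i}\ge0$, $\sum_n\rho_{n,i}<\infty$, $\delta_{n,i}\ge a_i>0$ and $\sum_i\delta_{n,i}=1$.

The sign conditions on $\epsilon_n$ and $c_i+c_{n,i}$ are implicit in [7]. They make Step 1 below possible and the step sizes positive.

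**Algorithm 1** ([7], in condensed notation). Choose $x_0,x_1\in H$. For $n\ge1$, carry out the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put

$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2.** With the step size $\tau_{n,i}=\lambda_{n,i}$, put $y_{n,i}=P_{C_i}(T_iw_n-\tau_{n,i}A_iT_iw_n)$ and

$$r_{n,i}=T_iw_n-y_{n,i},\qquad \Delta_{n,i}=A_iT_iw_n-A_iy_{n,i},\qquad d_{n,i}=r_{n,i}-\tau_{n,i}\Delta_{n,i}.$$

**Step 3.** Put

$$\lambda_{n+1,i}=\min\Big\{(c_i+c_{n,i})\frac{\|r_{n,i}\|}{\|\Delta_{n,i}\|},\ \lambda_{n,i}+\rho_{n,i}\Big\},$$

omitting the first entry if $\Delta_{n,i}=0$.

**Step 4.** Put $\eta_{n,i}=(\phi_i+\phi_{n,i})\|d_{n,i}\|^2/\|T_i^*d_{n,i}\|^2$ if $T_i^*d_{n,i}\ne0$, and $\eta_{n,i}=0$ otherwise.

**Step 5.** Put

$$x_{n+1}=\xi_nw_n+(1-\xi_n)\sum_{i=0}^N\delta_{n,i}\big(w_n-\eta_{n,i}T_i^*d_{n,i}\big).$$

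The point called $u_{n,i}$ in [7] is $T_iw_n-d_{n,i}$.

**Algorithm 2.** Proceed as in Algorithm 1, with two safeguards.

**(S1)** In Step 2, use $\tau_{n,i}=\max\{\lambda_{n,i},\alpha_n^{1/3}\}$.

**(S2)** In Step 4, put $\eta_{n,i}=0$ if the following test fails:

$$\tau_{n,i}\|\Delta_{n,i}\|\le c_i'\|r_{n,i}\|.\tag{2}$$

Nothing is recomputed after a failed test, so the safeguards need no additional projection or operator evaluation.

**Remark 1.** Condition (12) of [7] requires $\|A_iy\|\le\liminf\|A_iy_k\|$ when $y_k\rightharpoonup y$ in $C_i$, which clearly implies (W). It is printed with the points of $C_i$ written as $T_ix_k$. However, the proof of [7, Lemma 10] applies it to the projections $y_{n,i}$, so we read it as a condition on all sequences in $C_i$. The two readings agree if $C_i\subset T_i(H)$.

Condition (W) is automatic if $H_i$ is finite-dimensional. It is also automatic if $A_i$ is monotone, by Lemma 3 and the inequality $\langle A_ix,y_k-x\rangle\le\langle A_iy_k,y_k-x\rangle$. Outside these cases, we do not claim that the narrower reading suffices. The counterexample in Section 6 satisfies both readings.

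## 4. Convergence Analysis

Assumptions A and B are in force throughout this section.

**Lemma 5.** *In either algorithm, $\lambda_{n,i}$ and $\tau_{n,i}$ converge to a common limit $\lambda_i\ge0$. Moreover:*

*(i) If $\lambda_i>0$, then $\lambda_{n,i}\ge\alpha_n^{1/3}$ and (2) hold for all large $n$.*

*(ii) If (2) fails for infinitely many $n$, then $\|r_{n,i}\|/\tau_{n,i}\to0$ along those $n$.*

**Proof.** The positive sequence $\lambda_{n,i}+\sum_{k\ge n}\rho_{k,i}$ is nonincreasing, and $\alpha_n\to0$. This gives the common limit.

If $\lambda_i>0$, then $\tau_{n,i}/\lambda_{n+1,i}\to1$. Part (i) now follows from $\alpha_n\to0$, $c_i<c_i'$ and $\lambda_{n+1,i}\|\Delta_{n,i}\|\le(c_i+c_{n,i})\|r_{n,i}\|$.

In case (ii), part (i) forces $\tau_{n,i}\to0$. Given $\varepsilon>0$, take $K$ from Lemma 2. When (2) fails, we have $c_i'\|r_{n,i}\|/\tau_{n,i}<K\|r_{n,i}\|+\varepsilon$, that is,

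$$(c_i'-K\tau_{n,i})\,\|r_{n,i}\|/\tau_{n,i}<\varepsilon.$$

Let $n\to\infty$ along these indices, and then let $\varepsilon\downarrow0$. □

Call a run *safeguarded* if it obeys (S1) and (S2) for all large $n$. Every run of Algorithm 2 is safeguarded. By Lemma 5(i), so is every run of Algorithm 1 with $\inf_{n,i}\lambda_{n,i}>0$.

Since $T_iw_n-\tau_{n,i}A_iT_iw_n-y_{n,i}=d_{n,i}-\tau_{n,i}A_iy_{n,i}$, the characterization of the projection reads

$$\tau_{n,i}\langle A_iy_{n,i},y_{n,i}-x\rangle\le\langle d_{n,i},y_{n,i}-x\rangle\qquad(x\in C_i).\tag{3}$$

Let $R_n$ be the sum of $\|r_{n,i}\|^2$ over those $i$ for which (2) holds.

**Lemma 6.** *For a safeguarded run, there is $\kappa>0$ such that, for $p\in\Omega$ and all large $n$,*

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\kappa R_n.\tag{4}$$

**Proof.** Take $n$ so large that (S2) is obeyed and $\phi_i/2\le\phi_i+\phi_{n,i}\le1$ for all $i$. Fix an $i$ satisfying (2), and drop the subscripts. Lemma 3 and (3) give $\langle d,y-Tp\rangle\ge0$. Since $Tw=y+r$ and $r-d=\tau\Delta$,

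$$2\langle T^*d,w-p\rangle\ge2\langle d,r\rangle=\|d\|^2+\|r\|^2-\tau^2\|\Delta\|^2\ge\|d\|^2+(1-c'^2)\|r\|^2.\tag{5}$$

If $T^*d\ne0$, then $\eta\|T^*d\|^2\le\|d\|^2$ and $\eta\ge m_i:=\phi_i/(2+2\|T_i\|^2)$. Expanding the square and using (5), we obtain

$$\|w-\eta T^*d-p\|^2\le\|w-p\|^2-m_i(1-c'^2)\|r\|^2.$$

This also holds if $T^*d=0$, because (5) then forces $r=0$. For an index that fails (2), we have $w-\eta T^*d=w$. Convexity of $\|\cdot\|^2$ in Step 5 now gives (4), with $\kappa=(1-b)\min_i a_im_i(1-c_i'^2)$. □

**Theorem 1.** *Under Assumptions A and B, the sequence $\{x_n\}$ converges strongly to the minimum-norm point of $\Omega$ in each of the following cases:*

*(a) It is generated by Algorithm 1 and $\inf_{n,i}\lambda_{n,i}>0$. This bound holds whenever all the $A_i$ are Lipschitz.*

*(b) It is generated by Algorithm 2.*

**Proof.** If $A_i$ is $L$-Lipschitz, Step 3 gives $\lambda_{n,i}\ge\min\{\lambda_{1,i},\inf_k(c_i+c_{k,i})/L\}>0$. This proves the last sentence of (a).

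In both cases the run is safeguarded. By Lemma 3, $\Omega$ is closed and convex, so $p=P_\Omega0$ exists. Write Step 1 as

$$w_n=(1-\alpha_n)x_n+\alpha_nh_n,\qquad\text{where }\|h_n\|\le\epsilon_n/\alpha_n\to0.$$

By (4), $\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\|h_n-p\|$ for large $n$. Hence $\{x_n\}$ and $\{w_n\}$ are bounded, by Lemma 1.

Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $u=(1-\alpha_n)(x_n-p)$ and $v=\alpha_n(h_n-p)$. Then (4) gives, for large $n$,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\beta_n,\qquad \beta_n=2\langle h_n-p,w_n-p\rangle-\kappa\frac{R_n}{\alpha_n}.$$

By Lemma 1, it suffices to prove that $\limsup\beta_n\le0$.

Suppose not. Then there is a subsequence along which $\beta_n\ge\varepsilon>0$ and $w_n\rightharpoonup q$. All limits below are taken along this subsequence. The inner product in $\beta_n$ is bounded, so $R_n=O(\alpha_n)$.

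Fix $i$. At the indices where (2) holds, (S1) gives $\|r_{n,i}\|/\tau_{n,i}=O(\alpha_n^{1/2-1/3})$. At the other indices, Lemma 5(ii) applies. Thus $r_{n,i}/\tau_{n,i}\to0$. Since $\tau_{n,i}$ is bounded, $r_{n,i}\to0$, and uniform continuity gives $\Delta_{n,i}\to0$. Therefore

$$y_{n,i}\rightharpoonup T_iq\qquad\text{and}\qquad d_{n,i}/\tau_{n,i}\to0.$$

By (3) and Lemma 4, $T_iq\in VI(C_i,A_i)$. This holds for every $i$, so $q\in\Omega$. Since $p=P_\Omega0$,

$$\varepsilon\le\lim 2\langle h_n-p,w_n-p\rangle=2\langle -p,q-p\rangle\le0,$$

a contradiction. □

## 5. Applications

Both applications in [7, Section 5] have corrected versions. Below, Assumption B holds, and the iterates come either from Algorithm 2 or from Algorithm 1 with $\inf_{n,i}\lambda_{n,i}>0$.

### 5.1. Generalized Split Variational Inequalities

Let $S_i:H_{i-1}\to H_i$ be bounded linear operators for $1\le i\le N$, and put $T_i=S_i\cdots S_1$. Under Assumption A, Theorem 1 gives strong convergence to the point $x$ of least norm such that $x\in VI(C_0,A_0)$ and $S_i\cdots S_1x\in VI(C_i,A_i)$ for $1\le i\le N$.

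### 5.2. Split Convex Minimization

Let $\psi_i:H_i\to\mathbb R$ be convex and Fréchet differentiable, with uniformly continuous gradient $A_i$. Then $A_i$ is monotone, so (W) holds, and $VI(C_i,A_i)=\arg\min_{C_i}\psi_i$. If $\bigcap_iT_i^{-1}(\arg\min_{C_i}\psi_i)$ is nonempty, Theorem 1 gives strong convergence to its point of least norm.

## 6. A Counterexample

The proof of [7, Lemma 5] starts from the inequality in Lemma 2 and writes $\varepsilon=\zeta\|r_{n,i}\|$, treating $\zeta\in(0,1)$ as a constant. This is impossible when $r_{n,i}$ becomes small. The next result shows that the theorem fails along with the lemma. The step sizes collapse while $\alpha_n$ is small, and short blocks of larger $\alpha_n$ then pull the iterates away from $\Omega$.

Take $N=1$, $H_i=C_i=\mathbb R$, $T_i=I$ and $A_0=A_1=A$, where

$$Ax=-\sqrt{\max\{1-x,0\}}.$$

This operator is monotone and Hölder continuous, and $\Omega=[1,\infty)$. Let

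$$\alpha_n=\begin{cases}1/k,&\text{if }2^k\le n<2^k+k\text{ for some integer }k\ge2,\\ 1/(n+1),&\text{otherwise.}\end{cases}$$

Choose $x_0=x_1=0$ and

$$\xi_n=\delta_{n,i}=c_i=\phi_i=\tfrac12,\qquad c_i'=\tfrac34,\qquad \theta_n=c_{n,i}=\phi_{n,i}=0,$$

$$\theta=\lambda_{1,i}=1,\qquad \epsilon_n=\alpha_n^2,\qquad \rho_{n,i}=2^{-n}.$$

Assumptions A and B hold, as do all the hypotheses of [7, Theorem 1].

**Proposition 1.** *For these data, Algorithm 1 gives $\lambda_{n,i}\to0$ and $\liminf x_n\le1/e$. In particular, $\{x_n\}$ does not converge to a point of $\Omega$.*

**Proof.** The two indices $i$ give identical quantities, so we omit $i$. Put $f_n=-Aw_n$ and $g_n=-Ay_n$. Then $d_n=-\lambda_ng_n$, and the algorithm reads

$$w_n=(1-\alpha_n)x_n,\qquad y_n=w_n+\lambda_nf_n,\qquad x_{n+1}=w_n+\tfrac14\lambda_ng_n.\tag{6}$$

If $0\le x_n<1$, then $0\le g_n<f_n\le1$. In that case either $g_n=0$ and $x_{n+1}=w_n$, or $g_n>0$ and $w_n\le x_{n+1}\le y_n<1$. By induction, $0\le x_n<1$ for all $n$.

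The quotient in Step 3 is $|r_n|/|\Delta_n|=\lambda_nf_n/(f_n-g_n)$. If $g_n=0$, it equals $\lambda_n$. If $g_n>0$, then $f_n^2-g_n^2=\lambda_nf_n$, so the quotient equals $f_n+g_n$, and $f_n-g_n\le\lambda_n$. In both cases the quotient is at most $\lambda_n+2g_n$. Hence

$$\lambda_{n+1}\le\tfrac12\lambda_n+g_n\qquad\text{and}\qquad\lambda_{n+1}\le\lambda_n+2^{-n}.\tag{7}$$

In particular, $\lambda_n\le2$. Multiplying the two inequalities in (7) and using (6), we get

$$\lambda_{n+1}^2\le\tfrac12\lambda_n^2+\lambda_ng_n+2^{1-n}\le\tfrac12\lambda_n^2+4(x_{n+1}-x_n+\alpha_n)+2^{1-n}.$$

Summation gives

$$\sum_{n\le2^k}\lambda_n^2\le14+8\sum_{n\le2^k}\alpha_n=O(k).$$

So some $j\in(2^{k-1},2^k]$ satisfies $\lambda_j^2=O(k2^{-k})$. By (7),

$$\sup_{n\ge2^k}\lambda_n\le\lambda_j+2^{1-j}=O(k^{1/2}2^{-k/2}).$$

Thus $\lambda_n\to0$. Finally, applying (6) to the $k$ steps of the block on which $\alpha_n=1/k$ gives

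$$x_{2^k+k}\le(1-1/k)^k+O(k^{3/2}2^{-k/2}).$$

The right-hand side tends to $1/e$. □

**Remark 2.** The linear operators in this example are identities, and $A$ is the derivative of the convex function $\frac23\max\{1-x,0\}^{3/2}$. The example therefore also refutes Theorems 2 and 3 of [7] as stated.

## 7. Conclusions

The main theorem of [7] fails for general uniformly continuous operators, because the adaptive step sizes can vanish too quickly. Under Assumptions A and B, its conclusion holds for the original algorithm whenever the step sizes stay away from zero, and it always holds for the safeguarded algorithm. Both statements follow from one descent inequality and one subsequence argument.
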